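# Provably Good Multilayer Planar Routing Under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nets that can be drawn in one layer without crossings need not fit into the tracks of that layer. We study the problem of choosing a maximum weighted set of nets that can be connected by vertex-disjoint trees in a plane routing graph. Suppose that all terminals lie on the outer face, as in a switchbox or channel with fixed pins and arbitrary obstacles. For weighted multiterminal nets, we give a polynomial time algorithm with performance ratio 1/40, and a quasi-polynomial time algorithm with ratio $1-\varepsilon$ for every fixed $\varepsilon>0$. The best previous guarantee for general graphs of this kind lost a logarithmic factor, even for unweighted two-terminal nets. We also prove that the problem is NP-hard, already in a rectangular grid channel. For $k$ identical layers, we obtain ratio 1/41 in polynomial time and $1-(1-1/k)^k-\varepsilon$ in quasi-polynomial time. For two-terminal nets whose terminals lie on $f$ given faces, we obtain ratio $\Omega(1/f)$ in polynomial time.

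## I. INTRODUCTION

A net that stays in one routing layer needs no vias except those at its terminals. Cong, Hossain, and Sherwani [8] studied how to choose a maximum weighted set of such nets for $k$ layers. Their iterative-peeling algorithm repeatedly removes a heaviest noncrossing set of nets, and has performance ratio $1-(1-1/k)^k$. The guarantee is topological: wires are assumed to have no width. They identified the absence of capacity constraints as a limitation of their work.

In this paper, we require the chosen nets to be physically routable. There are three reasons to study this problem.

1) Capacities cannot be repaired afterwards. In a channel with one track, take $t$ nested nets of weight 2 on one side, and put a short net of weight 1 around the left terminal of each. The heaviest noncrossing set is the nest, of which only one net fits. All $t$ short nets fit together.

2) Routability of a *given* set of nets with terminals on the outer face can be decided in polynomial time, by the work of Robertson and Seymour [13] and of Suzuki, Akama, and Nishizeki [14]. When the answer is no, these algorithms do not tell us which nets to keep.

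3) For two-terminal nets of equal weight, our problem is the maximum node-disjoint paths problem in a disc. It is a subroutine in the algorithm of Chuzhoy, Kim, and Li [6] for disjoint paths in general planar graphs.

Some special regions are well understood. Dynamic programming handles nets along one row of terminals with a limit on the number of tracks [9]. It also gives a constant ratio for two-terminal nets on the boundary of a square grid [5]. For arbitrary plane graphs, the best result known to us is an $O(\log n)$-approximation for $n$ unweighted two-terminal nets in a disc or a cylinder [6]. We know of no earlier hardness result for the disc.

We prove the following for arbitrary plane graphs with all terminals on the outer face. For weighted multiterminal nets, a constant ratio can be achieved in polynomial time (Theorem 1), and ratio $1-\varepsilon$ in quasi-polynomial time (Theorem 2). The exact problem is NP-hard (Theorem 4). By Theorem 2, the one-layer problem is not APX-hard unless NP has quasi-polynomial time algorithms. Moreover, the $k$-layer guarantee of [8] survives capacity constraints, up to $\varepsilon$ and at quasi-polynomial cost. For two-terminal nets with terminals on $f$ faces, we obtain a ratio that depends only on $f$ (Theorem 3). This includes a constant ratio for the cylinder. All our algorithms are deterministic and respect every capacity exactly.

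We use several earlier ideas. From [6] we take dynamic programming over a chain of nets with approximately enforced cut constraints, followed by thinning of the chain. The logarithmic loss in [6] comes from the reduction to chains. We avoid it by summarizing the effect of enclosing nets in logarithmically many bits. Our approximation scheme guesses a cheap separator of an optimal solution, following Adamaszek and Wiese [1]. Voronoi cells were used for this purpose in [12], and portals on shortest paths in [15] and [4]. The schemes in [1] and [12] choose among explicitly listed objects, whereas a net may have exponentially many routes. We therefore separate the cut constraints, and construct routes only at the end.

Section II formulates the problem. Section III gives an overview and two common tools. Section IV presents the algorithms, and Section V proves NP-hardness. Section VI lists open problems.

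## II. FORMULATION OF THE PROBLEM

A *routing problem* consists of a simple plane graph $G$ and a set $\mathcal N$ of $n$ nets. A *net* $N$ is a set of at least two vertices, called *terminals*, with a positive weight $w(N)$. A set of nets is *routable* if its nets can be connected by pairwise vertex-disjoint trees of $G$. The *$k$-layer capacitated planar routing problem ($k$-CPR)* asks for a union of $k$ routable sets with maximum total weight. Thus each layer is a copy of $G$. As in [8], we disregard the stacked vias that bring terminals to their layers. An algorithm has *performance ratio* $\alpha$ if it always obtains at least $\alpha$ times the optimal weight.

We treat the components of $G$ separately, so we may assume that $G$ is connected and $n\ge2$. We replace each occurrence of a terminal by a new vertex of degree one attached to it. This preserves routability and makes the nets disjoint. Let $m$ and $M$ be the resulting numbers of terminals and vertices.

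In a *disc problem*, all terminals lie on the outer face. Draw $G$ in a disc so that it meets the boundary exactly at the terminals, numbered $1,\dots,m$ in order. *Gap* $i$ is the boundary arc between terminals $i$ and $i+1$, and gap 0 lies between $m$ and 1. We regard the gaps $0,\dots,m-1$ as ordered from left to right. The graph divides the disc into *regions*. Since $G$ is connected, different gaps lie in different regions, and we identify each gap with its region.

The *radial graph* $R$ has a node for every vertex and every region, and an edge of length $1/2$ for every incident pair. It is connected and can be drawn in the disc with the gaps on the boundary. Let $d$ denote distance in $R$, between nodes or between sets of nodes. For distinct gaps $a,b$, the positive integer $d(a,b)$ is the least number of vertices on a curve from $a$ to $b$ that meets $G$ only at vertices.

A net *separates* gaps $a$ and $b$ if it has terminals on both boundary arcs between them. Let $T_S(a,b)$ be the number of nets in $S$ that separate $a$ and $b$. Two disjoint sets of terminals *cross* if two terminals of one alternate with two of the other around the boundary. A set of nets is *planar* if no two of them cross.

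Consecutive terminals $x<y$ of a net determine a *window*, the interval of gaps $\{x,\dots,y-1\}$. The *span* of a net is the union of its windows. We write $I^c$ for the set of gaps outside $I$.

In a planar set $S$, either two nets have disjoint spans, or the span of one lies in a window of the other. The *parent* of a net is the smallest window of another net of $S$ that contains its span. If there is none, the parent is the *root*, the set of all gaps. A net has *depth* 1 if its parent is the root. Otherwise its depth is one more than that of the net owning its parent. A window has the depth of its net.

Let $C(a,b)$ be the set of windows of $S$ containing $a$ but not $b$. These windows form a nested chain with consecutive depths. The nets that separate $a$ and $b$ are exactly the owners of the windows in $C(a,b)$ and $C(b,a)$. If both chains are nonempty, the owners of their outermost windows have the same parent. These two owners may coincide, but no other net occurs in both chains.

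The following criterion is due to Robertson and Seymour [13]. We include a proof because we shall reuse its last step.

**Lemma 1:** In a disc problem, $S$ is routable if and only if it is planar and $T_S(a,b)\le d(a,b)$ for all gaps $a,b$. A routing can then be found in polynomial time.

*Proof:* The trees of crossing nets must meet. The tree of a net separating $a$ and $b$ must meet every curve from $a$ to $b$. This proves necessity.

For sufficiency, let $S\ne\emptyset$. Form a tree $\mathcal T$ on the nets of $S$, their windows, and the root, by joining each net to its windows and to its parent. Give each edge length $1/2$. Map each gap $a$ to the smallest window $\pi(a)$ containing it, or to the root if there is none. The path from $\pi(a)$ to $\pi(b)$ visits exactly the nets separating $a$ and $b$. Its length is therefore $T_S(a,b)\le d(a,b)$.

We extend $\pi$ to $R$, one node at a time, without increasing distances. Vertices will be mapped to nets, and regions to the other nodes of $\mathcal T$. For a new node $x$, consider the balls with center $\pi(y)$ and radius $d(x,y)$, over all nodes $y$ already mapped. They intersect pairwise by the triangle inequality. Being subtrees, they have a common node. If this node is of the wrong kind, then by parity it is within $d(x,y)-1/2$ of every $\pi(y)$, and we use one of its neighbors. In the end, adjacent nodes of $R$ have adjacent images.

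The vertex sets $V_N=\pi^{-1}(N)$ are disjoint. Each terminal of $N$ belongs to $V_N$, since $N$ separates the two gaps next to it. Suppose that a component $K$ of $G[V_N]$ contains one terminal of $N$ but not another. The boundary of a thin neighborhood of $K$ contains a curve that joins two gaps and separates these terminals. Each edge crossed by this curve has an end outside $V_N$, and that end is incident with the regions on both sides of the edge. Hence a walk in $R$ joins the two gaps and avoids $V_N$. Its image in $\mathcal T$ avoids $N$, although $N$ separates the two gaps. This is a contradiction. □

## III. OVERVIEW OF OUR ALGORITHMS

We fill the layers one at a time, as in [8]. In each round, a one-layer algorithm chooses a routable subset of the remaining nets. The analysis in [8] extends to approximate choices in a standard way [10].

**Lemma 2:** If the one-layer algorithm has ratio $\alpha$, then $k$ rounds have ratio at least $1-(1-\alpha/k)^k$.

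*Proof:* Let $W^*$ be the $k$-layer optimum and $W_i$ the weight chosen in $i$ rounds. The unchosen nets of an optimal solution weigh at least $W^*-W_i$ and are covered by $k$ routable sets. Hence $W^*-W_{i+1}\le(1-\alpha/k)(W^*-W_i)$. □

This ratio is at least $1-e^{-\alpha}\ge\alpha/(1+\alpha)$. By concavity, it is also at least $\alpha(1-(1-1/k)^k)$. Table I shows the resulting bounds.

**TABLE I. PERFORMANCE RATIOS**

| Terminals | Nets | Time | One layer | $k$ layers |
|---|---|---|---|---|
| Outer face | Multiterminal | Polynomial | $1/40$ | $1/41$ |
| Outer face | Multiterminal | Quasi-polynomial | $1-\varepsilon$ | $1-(1-1/k)^k-\varepsilon$ |
| $f$ faces | Two-terminal | Polynomial | $1/(91f)$ | $1/(91f+1)$ |

Each one-layer algorithm first finds a heavy planar set that exceeds the capacities by a limited factor. It then discards nets at regular intervals. Two of the algorithms use the following version of the chain technique in [6].

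Consider a directed acyclic graph with gains on its arcs and a function $\kappa$ on pairs of nodes. A path $s_1,\dots,s_\ell$ is *spread* if
$$\kappa(s_{i2^j+1},s_{(i+1)2^j})\ge2^j$$
for all integers $i\ge0$ and $j\ge1$ with $(i+1)2^j\le\ell$. We call these ranges of indices *aligned blocks*.

**Lemma 3:** A spread path of maximum gain, with given ends and a given number of nodes, can be found in polynomial time. Moreover, let $j\ge1$, and suppose that $\kappa(s_p,s_q)<2^j$ for all $p<q$ in some segment of a spread path. Then the segment has fewer than $2^{j+1}$ nodes.

*Proof:* For $\ell\ge2$, let $h$ be the largest power of two below $\ell$. A path with $\ell$ nodes is spread exactly when its first $h$ nodes form a spread path, its other nodes form a spread path, and, if $\ell=2h$, its ends satisfy $\kappa(s_1,s_\ell)\ge\ell$. We tabulate the best gain for every $\ell$ and every pair of ends by trying all arcs between the two parts. For the second claim, any $2^{j+1}$ consecutive indices contain an aligned block of length $2^j$. □

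## IV. COMPUTING HEAVY ROUTABLE SUBSETS

### A. A Constant Ratio for Disc Problems

Bisect the set of gaps recursively, as evenly as possible, down to single gaps. Call the resulting intervals *basic*. The *home* of a window is the smallest basic interval containing it. A window whose home has more than one gap contains the two gaps at which that home is bisected. Hence, in a planar set, the windows with a given home form a chain with consecutive depths.

For each basic interval $v$ and integer $j\ge0$, we define three sets of windows, called *bins*.

- $\mathrm{Left}(v,j)$ contains $I$ if the left end of $I$ is in $v$, and the distance from $I$ to the gaps left of $v$ lies in $[2^j,2^{j+1})$.
- $\mathrm{Right}(v,j)$ is defined symmetrically.
- $\mathrm{Over}(v,j)$ contains $I$ if $v$ is a maximal basic subinterval of $I$, and $d(v,I^c)$ lies in $[2^j,2^{j+1})$.

Each of these bins has *modulus* $2^{j+1}$. A window belongs to at most $4\lceil\log_2m\rceil+2$ bins. Every bin is *convex*: if $I\supseteq J\supseteq K$ and the bin contains $I$ and $K$, then it contains $J$. Indeed, the condition on position passes to $J$, and the relevant distance is monotone under inclusion.

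A planar set $S$ is *admissible* if the following hold.

- **(A1)** No bin contains two distinct nested windows of $S$ whose depths are both multiples of its modulus.
- **(A2)** The windows of $S$ with any one home, listed from the outside in, are spread for $\kappa(I,J)=d(J,I^c)$.
- **(A3)** The spans of any two nets with the same parent are at distance at least 2.
- **(A4)** If the parent $I$ of a net is not the root, the span of the net is at distance at least 2 from $I^c$.

**Lemma 4:** Every routable set is admissible.

*Proof:* By Lemma 1, every chain $I_1\supset\dots\supset I_\ell$ of its windows satisfies
$$\ell\le d(I_\ell,I_1^c).\tag{4.1}$$
This gives (A2). If the chain lies in $\mathrm{Left}(v,j)$, all gaps left of $v$ belong to $I_1^c$. If it lies in $\mathrm{Over}(v,j)$, then $v\subseteq I_\ell$. In both cases (4.1) gives $\ell<2^{j+1}$, and $\mathrm{Right}(v,j)$ is symmetric. By convexity, a violation of (A1) would put a chain of more than $2^{j+1}$ windows in such a bin. Finally, in (A3) and (A4), any two gaps taken from the two sets in question are separated by at least two nets. □

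**Lemma 5:** In an admissible set $S$, the nets whose depths lie in any one residue class modulo 40 form a routable set.

*Proof:* We check the condition of Lemma 1 for distinct gaps $a,b$.

If $d(a,b)=1$, then (A4) allows at most one window in each of $C(a,b)$ and $C(b,a)$. If both chains are nonempty, (A3) forces their owners to coincide. Thus $T_S(a,b)\le1$.

Now let $2^j\le d(a,b)<2^{j+1}$ with $j\ge1$. We bound $|C(a,b)|$ for $b<a$; the case $b>a$ is symmetric. Let $u$ be the smallest basic interval containing both gaps, and let $v$ be its right half. Every $I\in C(a,b)$ has its left end in $u$, so there are three cases.

*Case 1:* The left end of $I$ is in $v$. Since $a\in I$ and $b$ is left of $v$, we have $I\in\mathrm{Left}(v,i)$ for some $i\le j$.

*Case 2:* The left end is not in $v$, and $I$ extends beyond $u$. Then $v$ is a maximal basic subinterval of $I$. Since $a\in v$ and $b\in I^c$, we have $I\in\mathrm{Over}(v,i)$ for some $i\le j$.

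*Case 3:* The left end is not in $v$, and $I\subseteq u$. Then $I$ has home $u$.

By convexity and (A1), a bin of modulus $2^{i+1}$ contains fewer than $2^{i+2}$ windows of $C(a,b)$. So Cases 1 and 2 each account for fewer than $2^{j+3}$ windows. The windows of Case 3 form a segment of the chain with home $u$, and any two of them have $\kappa\le d(a,b)<2^{j+1}$. By Lemma 3, there are fewer than $2^{j+2}$ of them.

Thus $|C(a,b)|<20\cdot2^j$. The depths in this chain are consecutive, so at most $2^{j-1}$ of them lie in one residue class modulo 40. The same holds for $C(b,a)$. At most $2^j\le d(a,b)$ nets of the class therefore separate $a$ and $b$. □

**Lemma 6:** A maximum weighted admissible set can be computed in polynomial time.

*Proof:* A *state* is a triple $s=(I,t,B)$ consisting of a window $I$, a depth $t\le n$, and a set $B$ of bins containing $I$. A bin containing $I$ is recorded in $B$ when it contains a chosen window $I'\supseteq I$ whose depth is a multiple of its modulus. There are $O(nm^5)$ states. We add a root state with $t=0$ and $B=\emptyset$.

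For a window $J\subseteq I$, let $s[J]=(J,t+1,B')$. Here $B'$ consists of the bins containing $J$ that either belong to $B$ or have modulus dividing $t+1$. By convexity, it is safe to forget the bins that do not contain $J$.

A net is *eligible* for $s$ if $t<n$, its span lies in $I$, it satisfies (A4) with parent $I$, and none of its windows lies in a bin of $B$ whose modulus divides $t+1$. A *family* for $s$ is a set of eligible nets satisfying (A3). Starting at the root, choose a family recursively for each window of each chosen net. This produces exactly the planar sets satisfying (A1), (A3), and (A4).

Let $V(s)$ be the greatest weight that can be placed inside $I$ subject to all four conditions, given that $I$ has state $s$ and is the outermost chosen window with its home. We compute these values in increasing order of the size of the home.

The *value* of a family is its weight plus the sum of $V(s[J])$ over its windows $J$ whose home differs from that of $I$. These homes are smaller, so all terms are known. At most one window of the family has the same home as $I$. Let $E(s)$ be the best value of a family with no such window. Let $g(s,s[J])$ be the best value of a family in which $J$ is such a window, when a family of this kind exists.

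Use the numbers $g$ as arc gains on the states with the current home. Then $V(s)$ is the maximum, over spread paths from $s$ to any state $s'$, of the gain of the path plus $E(s')$. Lemma 3 computes it. The final answer is the best value of a family for the root, where $V$ is counted for every window.

It remains to optimize over families. The value of a family is a sum of known contributions of its nets. Let $K_N$ consist of the gaps in the span of $N$ and their neighbors in $R$. This set is connected, and two nets satisfy (A3) exactly when their sets are disjoint. All the sets $K_N$ lie in the subgraph of $R$ induced by the gaps and their neighbors. The gaps are on its outer face, and deleting them leaves no edges. It is therefore 2-outerplanar and has treewidth at most 5 [3].

Label each node of this subgraph with a blank or with a permitted net $N$ whose set $K_N$ contains it. On every edge inside $K_N$, require that both ends or neither have label $N$. These labelings correspond to the disjoint collections of sets $K_N$. Credit the contribution of $N$ at one fixed node of $K_N$. Dynamic programming on a tree decomposition, with at most $(n+1)^6$ labelings per bag, finds the best collection. To force a net into the family, we prescribe one label. □

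Lemmas 4–6 give a union of 40 routable sets that weighs at least as much as the one-layer optimum. We keep the heaviest of the 40 sets and apply Lemma 2.

**Theorem 1:** For disc problems with weighted multiterminal nets, 1-CPR has a polynomial time algorithm with performance ratio $1/40$, and $k$-CPR has one with ratio $1/41$. □

### B. An Approximation Scheme for Disc Problems

Fix $0<\delta<1$ and an integer $r\ge144$. We shall find a planar set $U$ of nearly optimal weight with $T_U\le(1+\delta)d$, and then remove the excess.

A *division* is a partition of the terminals into pairwise noncrossing classes, each colored 0, 1, or 2. An *arc* is a maximal run of cyclically consecutive terminals in one class. A division with $g$ classes has at most $2g$ arcs, because some class is a single arc and deleting it reduces the number of arcs by at most two. We assign gap $i$ to the arc containing terminal $i+1$, and give it the color of that arc.

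A set $P$ of nodes of $R$ is a *portal set* for the division if, for all gaps $a$ of color 1 and $b$ of color 2, some $p\in P$ satisfies
$$d(a,p)+d(p,b)\le(1+\delta)d(a,b).\tag{4.2}$$

**Lemma 7:** For every nonempty planar set $S$, there are a division with at most $r+1$ classes, a portal set of size $O(r^2\delta^{-1}\log M)$, and disjoint subsets $S_0,S_1,S_2$ of $S$ such that:

1) $|S_0|\le r$, and $|S_i|\le\frac23|S|$ for $i=1,2$;
2) for $i=1,2$, each net of $S_i$ lies within one class of color $i$;
3) $w(S_0\cup S_1\cup S_2)\ge(1-12/\sqrt r)\,w(S)$.

*Proof:* Let $W=w(S)$.

*Forming the classes.* Move every net of weight at least $W/r$ into $S_0$. While the remaining nets weigh at least $W/r$, do the following. Arrange them in a tree by containment of spans, under a dummy root. Choose a lowest node $N$ whose proper descendants weigh at least $W/r$. The subtree of each child of $N$ weighs less than $2W/r$. Take these subtrees from left to right until their weight reaches $W/r$, and remove them as one *group*. Move $N$ into $S_0$ unless it is the dummy root. Any nets left at the end form a last group.

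Each heavy net and each round removes weight at least $W/r$. Hence $|S_0|\le r$, and there are at most $r+1$ groups, each of weight less than $3W/r$. After a round, no remaining net has a terminal between the first and last terminals of the new group. The terminal sets of the groups are therefore pairwise noncrossing.

Extend these sets to classes by putting each other terminal with the nearest grouped terminal that precedes it cyclically. This creates no crossing. If there is no group, then $S_0=S$ and one class of color 0 suffices.

*Coloring the classes.* Add to $R$ an outer cycle through the gaps, and triangulate all inner faces. Call the result $R^+$. The new edges are not used in measuring distances. Take a shortest path forest of $R$ rooted at the set of gaps. The *cell* of an arc consists of the nodes whose roots are assigned to it. Each cell is connected in $R^+$.

Since the classes do not cross, we can join the arcs of each class by a star outside the disc, with all stars disjoint. Contract each star together with its cells. We obtain a planar graph with one vertex per class. Give each vertex a cost equal to the number of nets in its group.

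By the Lipton–Tarjan theorem [11], a planar graph with $g$ vertices has a set of at most $\sqrt{8g}$ vertices whose removal leaves two nonadjacent parts, each with at most two thirds of the total cost. Color this separator 0 and the parts 1 and 2. For $i=1,2$, let $S_i$ be the union of the groups of color $i$. The groups of color 0 weigh at most $\sqrt{8(r+1)}\cdot3W/r\le12W/\sqrt r$. This proves 1)–3).

*Choosing the portals.* For every two cells adjacent in $R^+$, choose one edge between them. Call the forest paths from its two ends to their roots *spokes*. There are $O(r^2)$ spokes. On each spoke, put into $P$ the root and, for every $i\ge0$, the first node at distance at least $(1+\delta)^i/2$ from the root, if there is one. Then $P$ has the stated size. A spoke node at distance $\ell$ from its root is within $\delta\ell$ of a node of $P$.

Let $a$ and $b$ belong to arcs $A$ and $B$ of colors 1 and 2. The cells of $A$ and $B$ are not adjacent, so the other arcs form two nonempty boundary intervals $X$ and $Y$. Call the nodes of these two cells red and all other nodes blue. The Hex lemma for a triangulated disc says that there is a red path from $A$ to $B$ or a blue path from $X$ to $Y$. There is no such red path. Hence a cell of an arc in $X$ is adjacent to a cell of an arc in $Y$.

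The edge chosen for these two cells, together with its spokes, joins $X$ to $Y$. By planarity, a shortest path of $R$ from $a$ to $b$ contains a node $x$ of one of these spokes. Let $\ell$ be the distance from $x$ to its root, which is a nearest gap. Then $d(a,b)\ge2\ell$. A detour from $x$ to a node of $P$ adds at most $2\delta\ell\le\delta d(a,b)$. This proves (4.2). □

We next define the subproblems. Let $Z$ be a set of gaps containing 0, called *marks*. An *atom* of $Z$ is a maximal interval of unmarked gaps. Put
$$e_Z(a,b)=\begin{cases}0,&a\in Z\text{ or }b\in Z,\\ \delta d(a,b),&\text{otherwise.}\end{cases}$$

A *subproblem* $(\mathcal A,F,Z,c)$ consists of a set $\mathcal A$ of available nets, a disjoint set $F$ of nets already fixed, a set $Z$ of marks, and a symmetric capacity function $c$ on pairs of gaps. We require that
$$c+T_F-d\ \text{ is constant on }X\times Y\text{ for all atoms }X,Y.\tag{4.3}$$
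The atoms may coincide, and the constant may be $+\infty$. A planar set $S\subseteq\mathcal A$ is an *exact solution* if $T_S\le c$, and a *relaxed solution* if $T_S\le c+e_Z$. The original problem is $(\mathcal N,\emptyset,\{0\},d)$.

To *split* a subproblem, choose a planar set $S_0\subseteq\mathcal A$, a division, and a portal set $P$, within the size bounds of Lemma 7. Put $F'=F\cup S_0$ and $c'=c-T_{S_0}$. Obtain $Z'$ from $Z$ by marking the gaps between consecutive arcs. For $i=1,2$, let $\mathcal A_i$ consist of the nets in $\mathcal A\setminus S_0$ that lie within one class of color $i$ and cross no net of $S_0$.

From now on, atoms are those of $Z'$. The *terminals of an atom* are the terminals next to its gaps. They lie in one arc, so each atom has one color. Let $\bar a$ be the last mark at or before gap $a$. If $U\subseteq\mathcal A_i$ and $a$ is not in an atom of color $i$, then no terminal of $U$ lies between $\bar a$ and $a$. Therefore
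$$T_U(a,b)=T_U(\bar a,b)\quad\text{for every gap }b.\tag{4.4}$$

Cut each atom at the first and last of its terminals belonging to each net of $F'$. This gives at most $2|F'|+1$ intervals, called *pieces*. The piece containing $a$ determines which nets of $F'$ have a terminal of that atom before $a$, and which have one after $a$. Hence $T_{F'}$ is constant on $X\times Y$ when $X$ and $Y$ are pieces of different atoms. Since $c'+T_{F'}=c+T_F$, condition (4.3) gives
$$c'-d\ \text{ is constant on }X\times Y\text{ for such pieces.}\tag{4.5}$$

The split is completed by choosing two tables for each $i=1,2$.

- The first has a symmetric entry $t_i(z,z')\in\{0,\dots,n\}$ for each pair of marks.
- The second has an entry $\theta_i(X,z,p)$ for each piece $X$ of color $i$, mark $z$, and portal $p$. Its entries are multiples of $1/2$ in $[-M,M]$.

With $j=3-i$, define $c_i(a,b)$ as the least of the following applicable bounds, or $+\infty$ if none applies.

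- **(B1)** $t_i(a,b)$, if both gaps are marks.
- **(B2)** $\theta_i(X,b,p)+d(a,p)$ for each $p\in P$, if $a$ is in a piece $X$ of color $i$ and $b$ is a mark; and symmetrically with $a,b$ exchanged.
- **(B3)** $c'(a,b)-t_j(\bar a,\bar b)$, if neither gap is in an atom of color $j$.

The *children* of the split are $(\mathcal A_i,F',Z',c_i)$ for $i=1,2$. Only (B3) can apply to two unmarked gaps, so the children satisfy (4.3).

**Lemma 8:** Let $S$ be a nonempty exact solution of a subproblem, and take $S_0,S_1,S_2$, the division, and $P$ from Lemma 7. The tables can be chosen so that:

1) $S_i$ is an exact solution of child $i$, for $i=1,2$;
2) for *any* relaxed solutions $U_1,U_2$ of the children, $S_0\cup U_1\cup U_2$ is a relaxed solution of the subproblem.

*Proof:* Choose
$$t_i(z,z')=T_{S_i}(z,z'),\qquad \theta_i(X,z,p)=\max_{a\in X}\bigl(T_{S_i}(a,z)-d(a,p)\bigr).$$
We have $S_i\subseteq\mathcal A_i$, and $T_{S_i}$ obeys (B1) and (B2) by definition. It obeys (B3) by (4.4) and the inequality $T_{S_1}+T_{S_2}\le c'$. This proves 1).

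The union in 2) is planar, because different classes do not cross and no net of $\mathcal A_i$ crosses a net of $S_0$. We must show that $T_{U_1}+T_{U_2}\le c'+e_Z$ at every pair $a,b$.

*Case 1:* For some $j\in\{1,2\}$, neither gap is in an atom of color $j$. By (4.4) and (B1),
$$T_{U_j}(a,b)=T_{U_j}(\bar a,\bar b)\le t_j(\bar a,\bar b),$$
since no error is allowed at marks. Add the bound (B3) for the other child and use $e_{Z'}\le e_Z$.

*Case 2:* Up to symmetry, $a$ is in a piece $X$ of color 1 and $b$ is in a piece $Y$ of color 2. Take $p$ as in (4.2). By (4.4) and (B2), again with no error,
$$T_{U_1}(a,b)+T_{U_2}(a,b)\le\theta_1(X,\bar b,p)+\theta_2(Y,\bar a,p)+(1+\delta)d(a,b).$$
Let $a^*\in X$ and $b^*\in Y$ attain the two maxima. By (4.4), the triangle inequality, and (4.5),
$$\begin{aligned}\theta_1(X,\bar b,p)+\theta_2(Y,\bar a,p)&=T_{S_1}(a^*,b^*)+T_{S_2}(a^*,b^*)-d(a^*,p)-d(b^*,p)\\&\le c'(a^*,b^*)-d(a^*,b^*)\\&=c'(a,b)-d(a,b).\end{aligned}$$
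Thus the load is at most $c'(a,b)+\delta d(a,b)$. Neither gap is in $Z$, so this is the required bound. □

The recursive algorithm is as follows.

> **Algorithm:** Select(subproblem, $D$);
> 1. make the empty set a candidate;
> 2. **if** $D>0$ **then for** every split **do**
> call Select on both children with parameter $D-1$;
> if they return sets $U_1,U_2$, make $S_0\cup U_1\cup U_2$ a candidate;
> 3. **return** the heaviest candidate that is a relaxed solution, or failure if there is none;
>
> **end.**

**Theorem 2:** For disc problems with weighted multiterminal nets and any $0<\varepsilon<1$, 1-CPR can be solved with performance ratio $1-\varepsilon$ using $2^{(\varepsilon^{-1}\log M)^{O(1)}}$ arithmetic operations. Within the same bound, $k$-CPR can be solved with ratio $1-(1-1/k)^k-\varepsilon$.

*Proof:* Suppose that a subproblem has an exact solution $S$ with $|S|<(3/2)^D$. Then Select returns a relaxed solution of weight at least $(1-12/\sqrt r)^Dw(S)$. This is clear for $S=\emptyset$, which covers $D=0$. Otherwise it follows by induction from Lemmas 7 and 8.

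Set
$$D=\lfloor\log_{3/2}n\rfloor+1,\qquad r=\lceil(24D/\varepsilon)^2\rceil,\qquad q=\lceil2/\varepsilon\rceil,\qquad\delta=\frac1{3q}.$$
On the original problem, Select returns a planar set $U$ with $T_U\le(1+\delta)d$ and at least $1-\varepsilon/2$ times the optimal weight. Delete from $U$ the lightest residue class of depths modulo $q$. The remaining weight is at least $1-\varepsilon$ times the optimum.

We check routability. Let $L=T_U(a,b)$. If $d(a,b)<3q$, then $L<d(a,b)+1$, so $L\le d(a,b)$. Now let $d(a,b)\ge3q$. The $L$ separating nets form at most two runs of consecutive depths, so at least $L/q-2$ of them are deleted. The number remaining is at most
$$(1-3\delta)(1+\delta)d(a,b)+2\le(1-2\delta)d(a,b)+2\le d(a,b).$$
Lemma 1 now gives a routing.

Throughout the recursion, there are $O(rD)$ fixed nets and marks, and $O(r^2D^2)$ pieces. A split is therefore described by $(\varepsilon^{-1}\log M)^{O(1)}$ numbers, each with $M^{O(1)}$ possible values. The recursion has depth $D=O(\log M)$, which gives the time bound. Lemma 2 gives the result for $k$ layers. □

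### C. General Routing Regions

Suppose now that the terminals lie on $f$ given faces, such as the outer face and the boundaries of $f-1$ blocks. Each terminal is assigned to one such face, and its degree-one copy is drawn there. In this subsection all nets have two terminals.

**Lemma 9:** If every net joins the same two distinct faces, 1-CPR has a polynomial time algorithm with performance ratio $1/17$.

*Proof:* Cut a hole in each of the two faces, so that $G$ lies in an annulus with its terminals on the boundary. Unroll the annulus into an infinite horizontal strip, and let $\tau$ be the shift by one period to the right. The lifted graph is connected, because $G$ is connected and has a cycle separating the two faces. Define gaps, regions, and $d$ in the strip as before. Distinct gaps again have distance at least 1.

A *lifted net* consists of any lift of the upper terminal of a net and any lift of its lower terminal. Write $N<N'$ if both terminals of $N$ are left of the corresponding terminals of $N'$. For $N\le N'$, let $\kappa(N,N')$ be the distance from the gaps left of $N$ to the gaps right of $N'$. This number is at least 1, and it does not decrease when $N$ moves left or $N'$ moves right.

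Suppose that an optimal routing has $h$ paths. If $h<9$, the heaviest single net suffices. Otherwise, lift the routing to an increasing sequence $(N_i^*)_{i\in\mathbb Z}$ with $N^*_{i+h}=\tau N_i^*$. The lifted paths are disjoint, so
$$q-p+1\le\kappa(N_p^*,N_q^*)\quad\text{for }p\le q.\tag{4.6}$$

Guess $h$ and $N_0=N_0^*$. By Lemma 3, find a heaviest spread sequence $N_0<\dots<N_{h-1}$ with $N_{h-1}<\tau N_0$. It represents $h$ distinct nets, since its upper terminals lie within one period. By (4.6), its weight is at least the optimum. Extend it by $N_{i+h}=\tau N_i$.

We claim that $q-p+1\le9K$, where $K=\kappa(N_p,N_q)$. If $[p,q]$ contains multiples of $h$, the nets at those indices agree with the optimal sequence. By (4.6), there are at most $K$ indices from the first multiple to the last. The other indices form at most two segments, each within one period. Apply Lemma 3 with $2^{j-1}\le K<2^j$. Each segment has fewer than $4K$ indices, which proves the claim.

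Partition $0,\dots,h-1$ into blocks of between 9 and 17 consecutive indices. Color each index by its position in its block, and extend the coloring periodically. Equal colors are at least 9 apart. Let $(L_i)$ be the sequence of nets of the heaviest color, with $h'$ nets per period. The claim gives $9(q-p)+1\le9\kappa(L_p,L_q)$, and hence $q-p+1\le\kappa(L_p,L_q)$.

To route these nets, put $\pi(a)=i$ for each gap $a$ between $L_i$ and $L_{i+1}$. The last inequality says that $|\pi(a)-\pi(b)|\le d(a,b)$. Thus
$$\pi(x)=\min_a\bigl(\pi(a)+d(a,x)\bigr)$$
is finite and extends $\pi$ to the whole radial graph. It is an integer on regions, changes by exactly $1/2$ along every edge, and satisfies $\pi(\tau x)=\pi(x)+h'$.

The vertices of value $i-1/2$ form a finite set containing both terminals of $L_i$. Every radial walk from a gap left of $L_i$ to a gap right of it meets this set. The last paragraph of the proof of Lemma 1 shows that the set connects the two terminals. The sets for $i=1,\dots,h'$ project to disjoint subsets of $G$, so the chosen nets are routable.

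Only polynomially many periods of the strip are needed. The route of $N_0$ has fewer than $M$ edges. Each value of $\kappa$ used by the algorithm is at most $m$, and is attained by a path meeting the closed area between the routes of $N_0$ and $\tau N_0$. We try all guesses up to shifts. We keep the heaviest result that is routable, using the polynomial time test for a cylinder [13], [14]. □

**Theorem 3:** For weighted two-terminal nets with terminals on $f$ given faces, 1-CPR has a polynomial time algorithm with performance ratio $1/(91f)$, and $k$-CPR has one with ratio $1/(91f+1)$. The degree of the polynomial does not depend on $f$.

*Proof:* Group the nets by the faces containing their two terminals. A group with one face is a disc problem, to which we apply Theorem 1. To a group with two faces we apply Lemma 9. Return the heaviest set found, and let $W$ be its weight.

The pairs of distinct faces joined by an optimal routing form a simple planar graph on $f$ vertices. There are at most $3f$ such pairs. Hence the optimum is at most $40fW+17\cdot3fW=91fW$. Lemma 2 gives the bound for $k$ layers. □

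Some dependence on $f$ is necessary. Node-disjoint paths in planar graphs has no constant-ratio polynomial time algorithm unless NP has quasi-polynomial time algorithms [7].

## V. NP-HARDNESS FOR CHANNELS

A *grid channel* is a rectangular grid with $H$ rows and terminals on its top and bottom rows. We use only nets with two terminals on the same side, and identify each net with a horizontal interval. Nets on opposite sides never cross. Nets on the same side cross when their intervals overlap without containment.

**Lemma 10:** Suppose that any two terminals are at least $2H+2$ columns apart. A set of such nets is routable if and only if it is planar and no point is covered by more than $H$ of its intervals.

*Proof:* Necessity follows from planarity and from the fact that a column has $H$ vertices. For sufficiency, sweep from left to right. Keep the current top nets in the top rows and the current bottom nets in the bottom rows, with the innermost net nearest to its side. Just before a net starts, move the wires on its side inward by one row. Move them in successive columns, beginning with the wire farthest from that side. The bound on coverage provides the free row. Just after a net ends, reverse this operation. Each operation uses at most $H$ columns. □

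**Theorem 4:** The 1-CPR problem is NP-hard, even for two-terminal nets of unit weight in a grid channel without obstacles.

*Proof:* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [2]. In this problem the variables are disjoint segments on a horizontal line. Each clause has at most three literals, which are all positive or all negative. Positive clauses lie above the line and negative clauses below it. They are joined to their variables by vertical legs without crossings.

By doubling legs, give every clause exactly three. Call the foot of a leg a *site*. Within each variable $x$, slide the positive sites to the left of the negative sites, preserving the order on each side. Insert a *control site* $z_x$ between the two kinds. Place all sites at consecutive multiples of 100. Only the order of the terminals will matter, so we can afterwards space them as Lemma 10 requires.

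We create the nets in *cliques*, that is, sets of pairwise crossing nets.

*Variables.* Let $l_x$ and $r_x$ be the first and last sites of $x$, counting $z_x$. Create two cliques:

- on the bottom, a long net $[l_x-30,z_x-10]$ and a short net $[z_x-20,z_x+10]$;
- on the top, a long net $[z_x+11,r_x+30]$ and a short net $[z_x-11,z_x+20]$.

The bottom long net covers the positive sites of $x$, and the top long net covers its negative sites. The short nets cover $z_x$.

*Clauses.* For a clause with sites $p<q<r$, create four cliques on its side of the channel:
$$\begin{array}{lll}A=[p-1,q-8],&A'=[p+1,q-6];\\ B=[q-3,q+1],&B'=[q-5,q-2];\\ C=[q+8,r+1],&C'=[q+6,r-1];\\ X=[q-7,q+3],&Y=[q-4,q+4],&Z=[q+2,q+7].\end{array}$$
Nets of different clauses do not cross, because their legs do not. The nets of a variable cross only within their cliques. Thus the only crossings between different cliques are $X$ with $A'$, $Y$ with $B'$, and $Z$ with $C'$.

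*Capacities.* Consider a site $s$ and a clique of a clause that does not own $s$. Either all nets of the clique cover $s$ or none do. Let $u(s)$ be the number of such cliques that cover $s$. Define the *allowance* $a(s)$ to be 2 at the middle site of a clause and 1 at every other site.

Let $H$ be the number of cliques created so far, plus 2. At each site $s$, add $H-u(s)-a(s)$ nested top nets that contain $s$ and lie in $(s-1,s+1)$. These nets cross nothing, and each is a clique by itself.

We ask whether the number of routed nets can equal the number of cliques. Such a solution takes exactly one net from every clique. By Lemma 10, a planar choice of this kind is routable exactly when each site $s$ is covered by at most $a(s)$ chosen nets of its own variable and clause. Elsewhere the coverage cannot exceed $H$.

Suppose that the formula is satisfied. For a true variable, choose the bottom short net and the top long net. For a false variable, choose the other two. For a clause, choose
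$$\{X,A,B',C'\},\qquad\{Y,A',B,C'\},\qquad\text{or}\qquad\{Z,A',B',C\},$$
according as a selected true literal is at $p$, $q$, or $r$. These sets are planar. They cover $(p,q,r)$ with multiplicities $(1,1,0)$, $(0,2,0)$, and $(0,0,1)$, respectively. No chosen variable net covers the site of a true literal, so all allowances are respected.

Conversely, take a routable choice of one net from every clique. Set $x$ true exactly when its bottom long net is not chosen. In each clause, $X$ forces $A$, $Y$ forces $B$, and $Z$ forces $C$. Hence the clause uses the whole allowance at one of its sites, and the long variable net covering that site is not chosen.

If the clause is positive, this variable is true. If the clause is negative, the top short net of the variable is chosen. The control site then excludes the bottom short net, so the bottom long net is chosen and the variable is false. Every clause is therefore satisfied. The construction has polynomial size. □

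## VI. CONCLUSIONS AND FUTURE EXTENSIONS

Capacity constraints make one-layer net selection in a channel NP-hard. Nevertheless, when all terminals are on the outer face, a constant fraction of the optimal weight can be routed in polynomial time, and any fixed fraction below one in quasi-polynomial time. Iterative peeling turns these algorithms into provably good multilayer routers.

These are worst-case theoretical results. The polynomials have high degree, and we have not implemented the algorithms. We also assume fixed terminals, so channels with freely ordered exits are not covered.

The main open question is whether the disc problem has a polynomial time approximation scheme. Our recursion may discard weight at each of its $O(\log n)$ levels, which forces it to use polylogarithmically many classes in a split. A second question is whether Theorem 2 extends to a fixed number of blocks. There a net can wind around a block and cross one cut many times, so the deletion step in the proof of Theorem 2 no longer applies.
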